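# Minimax Variance Estimation for Inhomogeneous Spatial Point Patterns with Given Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard errors for the Poisson likelihood estimator $\hat\beta$ of a parametric intensity depend on an unknown pair correlation function. On a planar region $D$, the thinned block bootstrap of Guan and Loh (2007) estimates the asymptotic variance with mean squared error $O(|D|^{-1/2})$. We find the best possible error, up to constant factors, for each covariate design and each linear contrast of $\hat\beta$. We assume a smooth, bounded and nondegenerate intensity model, second-order reweighted stationarity, integrable cumulants up to order four, and a given weighted $L_1$ bound on the pair correlation function minus one. The optimal error is attained by soft thresholding an autocorrelation computed from the covariates. This holds in mean square when the coefficients are known, and in probability when they are consistently estimated. For slopes in a log-linear model with bounded, stationary and mixing covariates, the optimal mean squared error has order $|D|^{-1}$, whereas on squares no deterministic block size takes the thinned block bootstrap below order $|D|^{-2/3}$. We also find the optimal rate without reweighted stationarity, and the sharp form of Guan and Loh's mixing condition for asymptotic normality.

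KEY WORDS: Gauss–Poisson Process, Inhomogeneous Spatial Point Process, Minimax Risk, Variance Estimation.

## 1 Introduction

Many analyses of spatial point patterns ask whether the abundance of events changes with measured covariates. An ecologist, for instance, may want to know whether a tree species is more common on steep ground. Let $N$ be a point process on $\mathbb R^d$, observed on a region $D_n$, with intensity $\lambda(s;\beta)$ for a $p\times1$ vector $\beta$. The usual estimator $\hat\beta_n$ maximizes

$$U_n(\beta)=\frac1{|D_n|}\Big\{\sum_{x\in N\cap D_n}\log\lambda(x;\beta)-\int_{D_n}\lambda(s;\beta)\,ds\Big\}.\tag{1}$$

It remains consistent for many non-Poisson processes (Schoenberg, 2005; Waagepetersen, 2007), but its variance then involves the pair correlation function (PCF).

Guan and Loh (2007) proved asymptotic normality of $\hat\beta_n$ under a polynomial mixing rate, and introduced the thinned block bootstrap (TBB) to estimate its variance. For planar second-order reweighted stationary (SORWS) processes with known coefficients, they bounded the mean squared error (MSE) by a multiple of $|D_n|^{-1/2}$. Guan (2008, 2009) developed further thinning and block estimators, and Coeurjolly and Guan (2014) proved mean square consistency of a kernel estimator. Biscio and Waagepetersen (2019) gave a central limit theorem and a consistent subsampling estimator for nonstationary mixing processes.

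Optimality has been studied for stationary processes, which correspond to a model with an intercept only. Heinrich and Prokešová (2010) obtained rates for kernel estimators of the asymptotic variance. Mastrilli (2025) proved the lower bound $|D_n|^{-2q/(2q+d)}$ for the MSE in estimating a structure factor of smoothness $q$, and attained it for $q\le2$. Covariates can change the answer: in time series regression, Robinson (1998) showed that the variance of a slope can be estimated without smoothing and at the parametric rate. To our knowledge, no earlier result gives the best rate for a given set of covariates.

Our main result, Theorem 2, does so for SORWS processes under Guan and Loh's cumulant condition. It expresses the minimax risk, up to constants, through a computable function of the covariates. These need not be smooth, random or stationary, provided the intensity model is bounded and nondegenerate. One consequence is a necessary and sufficient condition on the covariates for uniformly consistent variance estimation. Theorem 3 shows that the rate $|D_n|^{-1/2}$ can be reached without the SORWS assumption, and is then optimal for every design. Theorem 4 shows that, for slopes of stationary mixing covariates, the SORWS assumption permits the rate $|D_n|^{-1}$ and that the TBB misses it.

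Section 2 gives the assumptions and sharpens the normality theorem. Section 3 contains the estimator and its optimality, and Section 4 treats stationary covariates. Proofs are in the appendices. We report no numerical experiments.

## 2 Notation and Preliminary Limit Results

Let $N$ be simple, with factorial cumulant densities $Q_k$. Let (1) be maximized over a compact convex set $\mathcal B$ whose interior contains the true value $\beta_0$. Superscripts in parentheses denote derivatives in $\beta$, and an omitted parameter equals $\beta_0$. Put

$$\varphi(s,t)=\frac{Q_2(s,t)}{\lambda(s)\lambda(t)},\qquad A_n(\beta)=\frac1{|D_n|}\int_{D_n}\frac{\lambda^{(1)}(s;\beta)\lambda^{(1)}(s;\beta)'}{\lambda(s;\beta)}\,ds .$$

Thus $1+\varphi$ is the PCF. For a constant $C_0\geq 1$ we assume

$$\operatorname{diam}(D_n)\le C_0n,\qquad |D_n|\ge \max(1,n^d/C_0),\tag{2}$$

$$\begin{gathered}\lambda,\ 1/\lambda,\ \|\lambda^{(1)}\|,\ \|\lambda^{(2)}\|\le C_0\text{ on }\mathbb R^d\times\mathcal B,\qquad A_n(\beta)\ge I_p/C_0\text{ on }\mathcal B,\\ \lambda^{(2)}\text{ is continuous in }\beta,\text{ uniformly in }s,\end{gathered}\tag{3}$$

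$$\sup_{s_1}\int\!\cdots\!\int|Q_k(s_1,\dots,s_k)|\,ds_2\cdots ds_k\le C_0\quad\text{for }k=2,3,4.\tag{4}$$

Condition (2) places no restriction on the boundary. Conditions (3) and (4) are Guan and Loh's conditions (4)–(6), with uniformity in $s$ and nondegeneracy of $A_n$ made explicit. The model is *log-linear* if $\lambda(s;\beta)=\exp\{\beta'x(s)\}$. Positive constants $c,C$ may change from line to line. They depend only on $C_0,d,p,\mathcal B,\beta_0$ and, where it appears, the exponent $q$.

The asymptotic covariance matrix of $|D_n|^{1/2}(\hat\beta_n-\beta_0)$ is

$$\Sigma_n=A_n^{-1}+A_n^{-1}\Big\{\frac1{|D_n|}\iint_{D_n^2}\lambda^{(1)}(s)\lambda^{(1)}(t)'\varphi(s,t)\,ds\,dt\Big\}A_n^{-1}.\tag{5}$$

Following Guan and Loh, let $\alpha(v;k)$ be the supremum of $|P(F_1\cap F_2)-P(F_1)P(F_2)|$ over events $F_i$ determined by $N\cap E_i$. Here $E_1$ is compact and convex with $|E_1|\le v$, and $E_2$ is a translate of $E_1$ at distance at least $k$ from it. Consider the condition

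$$\alpha(Lk^d;k)\to0\quad\text{as }k\to\infty,\text{ for every }L>0.\tag{6}$$

**Theorem 1.** *(a) Assume (2)–(4) and (6), and that the eigenvalues of $\Sigma_n$ are bounded away from zero. Assume also that $\hat\beta_n$ is consistent, which is automatic for a log-linear model. Then*

$$|D_n|^{1/2}\Sigma_n^{-1/2}(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I_p).$$

*(b) For $D_n=[0,n]^d$ and $\lambda(s;\beta)=e^\beta$, there is a process with $\beta_0=0$, $Q_2=Q_3=Q_4=0$ and $\sup_v\alpha(v;k)/v=O(k^{-d})$ for which this convergence fails.*

Proof. See Appendix A. □

Guan and Loh required $\sup_v\alpha(v;k)/v=O(k^{-\epsilon})$ with $\epsilon>d=2$. By Theorem 1, $o(k^{-d})$ is sufficient and $O(k^{-d})$ is not. Biscio and Waagepetersen (2019) use a different mixing coefficient, and we do not claim to cover their result. The use of few large blocks in proving (a) is classical for sequences (see Denker, 1986). Part (b) uses tuplewise independence, as in the counterexample of Bradley and Pruss (2009).

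## 3 Thresholded Lag Estimation

### 3.1 The Proposed Estimator

Fix a unit vector $a$, which may depend on $n$, and let the target be $V_n=a'\Sigma_na$. Define

$$f_\beta(s)=a'A_n(\beta)^{-1}\lambda^{(1)}(s;\beta),\qquad \gamma(u)=\frac{|D_n\cap(D_n-u)|}{|D_n|}.$$

Let $\rho_\beta(u)$ be the average of $f_\beta(s)f_\beta(s+u)$ over $s\in D_n\cap(D_n-u)$. This bounded, even function depends on the covariates but not on the events. If $N$ is SORWS, meaning that $\varphi(s,t)=\varphi(s-t)$, then

$$V_n=a'A_n^{-1}a+\int\gamma(u)\rho(u)\varphi(u)\,du.\tag{7}$$

We describe the decay of $\varphi$ by a continuous, even weight $w\ge1$ with $w(0)=1$. Let $\mathcal P(w)$ be the class of laws of SORWS processes that have intensity $\lambda(\cdot;\beta_0)$, satisfy (4), and have $\int w|\varphi|\le C_0$. The main examples are $w_q(u)=(1+\|u\|)^q$ with $q>0$, and $w\equiv1$, which imposes no decay beyond integrability.

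A lag contributes little to (7) if $w$ is large there or if $\rho$ is small. To use both facts, we soft threshold $\rho_\beta$:

$$K_{\beta,\tau}(u)=\operatorname{sign}\{\rho_\beta(u)\}\Big(|\rho_\beta(u)|-\frac{\tau w(u)}{\gamma(u)}\Big)_+,\qquad\tau\ge0.\tag{8}$$

Both $\rho_\beta$ and $K_{\beta,\tau}$ are set to zero where $\gamma=0$. Write $\|h\|_\gamma^2=|D_n|^{-1}\int\gamma h^2$, so that $\|1\|_\gamma=1$. Let $\tau_\beta$ minimize $\tau^2+\|K_{\beta,\tau}\|_\gamma^2$, and put $K_\beta(s,t)=K_{\beta,\tau_\beta}(s-t)$. With the residual measure $M_\beta(ds)=N(ds)/\lambda(s;\beta)-ds$, the estimator is

$$\hat V_n(\beta)=a'A_n(\beta)^{-1}a+\frac1{|D_n|}\iint_{s,t\in D_n,\ s\ne t}K_\beta(s,t)\,M_\beta(ds)M_\beta(dt).\tag{9}$$

When $\beta_0$ is unknown we use $\hat V_n(\tilde\beta_n)$, where $\tilde\beta_n$ is a point of $\mathcal B\cap|D_n|^{-1/2}\mathbb Z^p$ nearest to $\hat\beta_n$. This rounding is Le Cam's device (see van der Vaart, 1998, Section 5.7).

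We call (9) with $\tau_\beta$ replaced by zero the *unthresholded* estimator. It is unbiased at $\beta_0$, and is a point process counterpart of the estimator of Robinson (1998).

### 3.2 Optimality and Practical Issues

Define

$$r_n^2=\frac1{|D_n|}+\min_{\tau\ge0}\Big\{\tau^2+\frac1{|D_n|}\int_{\gamma>0}\gamma(u)\Big(|\rho(u)|-\frac{\tau w(u)}{\gamma(u)}\Big)_+^2du\Big\}.\tag{10}$$

**Theorem 2.** *Assume (2) and (3). The following hold with constants that do not depend on $a$, on $w$, or on the covariates except through $C_0$.*

*(a) For every law in $\mathcal P(w)$, $E\{\hat V_n(\beta_0)-V_n\}^2\le Cr_n^2$.*

*(b) Let $\check V$ be any estimator based on $N\cap D_n$, possibly randomized and possibly using $\beta_0$. Some law in $\mathcal P(w)$, with $Q_k=0$ for all $k\ge3$, gives $P(|\check V-V_n|\ge cr_n)\ge1/4$. Consequently*

$$c\,r_n^2\le\inf_{\check V}\sup_{\mathcal P(w)}E(\check V-V_n)^2\le C\,r_n^2 .$$

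*(c) Along any sequence of laws in $\mathcal P(w)$ for which $\hat\beta_n$ is consistent, $\hat V_n(\tilde\beta_n)-V_n=O_p(r_n)$. If the model is log-linear and (4) holds for $2\le k\le p+14$, then $E\{\hat V_n(\tilde\beta_n)-V_n\}^2\le Cr_n^2$ for all large $n$.*

*Parts (a) and (c) also hold for the unthresholded estimator over $\mathcal P(1)$, with $r_n^2$ replaced by $|D_n|^{-1}+\|\rho\|_\gamma^2$.*

Proof. See Appendices B and C. □

The bounds are matched by a duality between the best kernel and the hardest pair of alternatives, of the kind developed for Gaussian models by Donoho (1994). The hardest alternatives inherit the irregularity of the covariates and need not be positive definite, so they cannot in general be realized by Cox processes, which Mastrilli (2025) used. We realize them by the Gauss–Poisson processes of Newman (1970) and Milne and Westcott (1972).

**Corollary 1.** *Assume (2) and (3).*

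*(a) If $w=w_q$, then $r_n^2\le C|D_n|^{-2q/(2q+d)}$.*

*(b) With $\beta_0$ known, the minimax MSE over $\mathcal P(1)$ tends to zero if and only if*

$$\eta_n=\sup_{\omega\in\mathbb R^d}\Big|\frac1{|D_n|}\int_{D_n}f(s)e^{-i\omega's}ds\Big|\to0 .$$

*In that case the unthresholded estimator is $L_2$ consistent uniformly over $\mathcal P(1)$.*

Proof. See Appendix D. □

These results give (9) both guarantees of Guan and Loh's Theorem 2. Their condition (12) says that $|D_n|^{1/2}\int(1-\gamma)|\varphi|$ is bounded, with $d=2$. The function $1-\gamma$ is subadditive and equals one when $\|u\|>\operatorname{diam}(D_n)$. Hence $1-\gamma(u)\ge\|u\|/\{2\operatorname{diam}(D_n)\}$ at smaller lags, and their condition forces $\int w_1|\varphi|<\infty$. Corollary 1(a) then gives their rate $|D_n|^{-1/2}$.

For a fixed SORWS process satisfying only (4), the estimator built from $w_q$ is still $L_2$ consistent. Its variance is at most $Cr_n^2$, and its bias is at most $\int\min(C,r_nw_q)|\varphi|\to0$; see Appendix B.

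We next remove the SORWS assumption. For $q>0$, let $\mathcal Q(q)$ be the class of laws that have intensity $\lambda(\cdot;\beta_0)$, satisfy (4), and have $\sup_s\int w_q(s-t)|\varphi(s,t)|\,dt\le C_0$. In (9) we now use

$$K_\beta(s,t)=f_\beta(s)f_\beta(t)\,1\{\|s-t\|\le R\},\qquad R=|D_n|^{1/(2q+d)},\tag{11}$$

which gives an analogue of the estimator of Conley (1999).

**Theorem 3.** *Assume (2) and (3). Parts (a)–(c) of Theorem 2 hold for the class $\mathcal Q(q)$ and the kernel (11), with $r_n$ replaced by $|D_n|^{-q/(2q+d)}$.*

Proof. See Appendices B and C. □

Thus the SORWS assumption is what allows the covariates to improve the rate.

In practice, $\tau_\beta$ is the root of the monotone scalar equation (14) below, and no thinning or resampling is required. A negative estimate can be replaced by zero without increasing its error. The whole matrix $\Sigma_n$ is recovered from the contrasts $e_i$ and $(e_i+e_j)/\sqrt2$. Under the assumptions of Theorem 1(a), Wald intervals based on $\hat V_n(\tilde\beta_n)$ are asymptotically valid for processes in the relevant class whenever $r_n\to0$. The weight $w$ must be supplied, and we do not treat adaptation to an unknown weight in general. The next section gives an important case in which no weight is needed.

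## 4 An Application to Stationary Covariates

Consider the log-linear model with $x(s)=(1,z(s)')'$. Let $z$ be a bounded, measurable, strictly stationary random field that is continuous in probability, with $\operatorname{Var}\{z(0)\}$ nonsingular. Let $\alpha_z(r)$ be the largest strong mixing coefficient between the values of $z$ on two sets of at most three sites each, at distance at least $r$. We assume

$$\int_0^\infty r^{d-1}\alpha_z(r)\,dr<\infty.\tag{12}$$

Risks are conditional on $z$, and the probability statements below refer to $z$. Constants may now also depend on the law of $z$. The contrast $a$ is deterministic, and $a_1$ is its intercept coordinate.

**Theorem 4.** *Assume this model, (2) and (12). If $C_0$ is large enough, then (3) holds with probability tending to one, and the following are true.*

*(a) For $w=w_q$, both the ratio of $r_n^2$ to*

$$|D_n|^{-1}+a_1^4\,|D_n|^{-2q/(2q+d)}$$

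*and its reciprocal are $O_p(1)$.*

*(b) If $a_1=0$, then $\|\rho\|_\gamma^2=O_p(|D_n|^{-1})$. Hence the unthresholded estimator at $\beta_0$ has maximal MSE $O_p(|D_n|^{-1})$ over $\mathcal P(1)$.*

*(c) Let $a_1=0$ and $D_n=[0,n]^2$, and let $\beta_0$ be known. Apply the TBB with a deterministic partition into $k_n\ge4$ congruent squares of side $l_n\ge1$, and with any numbers of thinnings and resamples. With probability tending to one, the resulting estimator of $V_n$ has maximal MSE at least $c|D_n|^{-2/3}$ over $\mathcal P(w_q)$.*

Proof. See Appendix D. □

For slopes, therefore, a single estimator with no tuning parameter is rate optimal for all $q$, and its error is of smaller order than that of the TBB. Theorem 2(c) carries its rate over to estimated coefficients.

## Appendix A: Proof of Theorem 1

In the appendices we write $D=D_n$ and $M=M_{\beta_0}$, and $\|\cdot\|_j$ is the Lebesgue $L_j$ norm on $D$ or $D^2$. Put $T(K)=\iint_{s\ne t}K(s,t)M(ds)M(dt)$, with integration over $D^2$. By (3), $f_\beta(s)$ is bounded and Lipschitz in $\beta$, uniformly in $s$. Since $|D|^{-1}\int_Df^2/\lambda=a'A_n^{-1}a$, we also have

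$$\rho(0)=|D|^{-1}\|f\|_2^2\ge c.\tag{13}$$

**Lemma 1.** *Assume (3) and (4). Let $h$ be bounded, and let $K$ be symmetric with $|K|\le C$.*

*(i) $E(\int h\,dM)^2\le C\|h\|_2^2$ and $E(\int h\,dM)^4\le C(\|h\|_2^4+\|h\|_4^4)$.*

*(ii) $ET(K)=\iint K\varphi$ and $\operatorname{Var}T(K)\le C(\|K\|_2^2+|D|)$.*

*(iii) If (4) holds up to $k=8$, then $E\{T(K)-ET(K)\}^4\le C(\|K\|_2^2+|D|)^2$.*

Proof. Let $\kappa_k$ be the $k$th cumulant measure of $M$ on $D^k$. Then $\kappa_1=0$. For $k\ge2$, $\kappa_k$ is a sum over partitions of $\{1,\dots,k\}$. A partition with $j$ blocks contributes $Q_j$, with $Q_1=\lambda$, placed on the corresponding diagonal and divided by $\lambda(s_1)\cdots\lambda(s_k)$. Hence, if (4) holds up to order $k$, *each one-variable marginal of $|\kappa_k|$ has density at most $C$*. The arithmetic–geometric mean inequality now bounds the $k$th cumulant of $\int h\,dM$ by $C\|h\|_k^k$. This gives (i).

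Set $K=0$ on the diagonal. Off the diagonal $\kappa_2$ has density $\varphi$, which gives the mean. The variance is

$$\int K(s_1,s_2)K(s_3,s_4)\,\{\kappa_4(ds_1,\dots,ds_4)+2\kappa_2(ds_1,ds_3)\kappa_2(ds_2,ds_4)\}.$$

The first part is at most $C|D|$. The inequality $2|xy|\le x^2+y^2$ and the marginal bound show that the second is at most $C\|K\|_2^2$. This proves (ii).

By the product formula for cumulants (Brillinger, 1975, Theorem 2.3.2), the fourth cumulant of $T(K)$ is

$$\sum_\pi\int\prod_{i=1}^4K(s_{2i-1},s_{2i})\prod_{B\in\pi}\kappa_{|B|}(ds_B).$$

The sum is over those partitions $\pi$ of $\{1,\dots,8\}$ without singletons for which the following graph is connected: its vertices are the blocks, and its edges are the four factors $K$. There are three cases.

- With at most two blocks, the term is at most $C|D|^2$.
- With three blocks, at least two edges join distinct blocks. Bound their product by the sum of their squares, and bound the other two factors by $C$. The term is at most $C\|K\|_2^2|D|$.
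- With four blocks, the graph is a cycle with successive edges $K_1,\dots,K_4$. Use $2|K_1K_2K_3K_4|\le K_1^2K_3^2+K_2^2K_4^2$. Each summand involves exactly one variable from each block, so the term is at most $C\|K\|_2^4$.

Together with (ii), this proves (iii). □

**Lemma 2.** *Assume (2) and (3). Along any sequence of laws satisfying (4) for which $\hat\beta_n$ is consistent,*

$$|D|^{1/2}(\hat\beta_n-\beta_0)=|D|^{-1/2}A_n^{-1}\int_D\lambda^{(1)}dM+o_p(1)=O_p(1).$$

*For a log-linear model, $\|\hat\beta_n-\beta_0\|\le C|D|^{-1}\|\int_D\lambda^{(1)}dM\|$, so consistency always holds.*

Proof. Differentiation gives $U_n^{(1)}(\beta_0)=|D|^{-1}\int\lambda^{(1)}dM$ and

$$U_n^{(2)}(\beta_0)=-A_n+|D|^{-1}\int\lambda\,(\log\lambda)^{(2)}dM=-A_n+o_p(1),$$

by Lemma 1(i). By (3), the oscillation of $U_n^{(2)}$ on a ball of radius $\delta$ about $\beta_0$ is at most $o(1)\{1+N(D)/|D|\}$ as $\delta\to0$. With probability tending to one, $U_n^{(1)}(\hat\beta_n)=0$, and Taylor's formula gives the expansion.

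For a log-linear model, $U_n^{(2)}(\beta)=-A_n(\beta)$. The last assertion follows from

$$0\le U_n(\hat\beta_n)-U_n(\beta_0)\le U_n^{(1)}(\beta_0)'(\hat\beta_n-\beta_0)-\|\hat\beta_n-\beta_0\|^2/(2C_0).\qquad\square$$

**Proof of Theorem 1(a).** Take any sequence of unit vectors $a$, and put $S=|D|^{-1/2}\int_Df\,dM$, which has variance $V_n$. By Lemma 2 and the boundedness of $\Sigma_n^{-1/2}$, it suffices to show that $Ee^{i\theta S}-e^{-\theta^2V_n/2}\to0$ uniformly for $\theta$ in a bounded set. Constants in this proof may depend on that set.

Enclose $D$ in a cube of side $\ell=2C_0n$, and divide it into $J=2^{jd}$ equal cubes. Shrink each about its center by the factor $1-\delta$ to obtain closed cubes $G_1,\dots,G_J$. Here $j$ and $\delta$ are fixed. Let $X_b=|D|^{-1/2}\int_{D\cap G_b}f\,dM$. For large $n$, Lemma 1(i) gives

$$EX_b^4\le CJ^{-2},\qquad E\Big(S-\sum_bX_b\Big)^2\le C\delta .$$

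By (6), $\alpha_n=\alpha(\ell^d;\delta\ell2^{-j})\to0$.

Bisect the array of cubes repeatedly along coordinate directions. At each of the $J-1$ steps, the convex hulls of the two halves are translates of each other. They have volume at most $\ell^d$ and lie at distance $\delta\ell2^{-j}$. The covariance inequalities for strong mixing (Doukhan, 1994, Section 1.2) therefore give

$$\Big|Ee^{i\theta\sum X_b}-\prod_bEe^{i\theta X_b}\Big|\le16J\alpha_n,\qquad|\operatorname{Cov}(X_b,X_{b'})|\le8\alpha_n^{1/2}(EX_b^4\,EX_{b'}^4)^{1/4}$$

for $b\ne b'$. Taylor expansion gives $|Ee^{i\theta X_b}-e^{-\theta^2EX_b^2/2}|\le CJ^{-3/2}$. Combining these bounds,

$$\limsup_n\sup_\theta|Ee^{i\theta S}-e^{-\theta^2V_n/2}|\le C(\delta^{1/2}+J^{-1/2}).$$

Let $\delta\to0$ and $j\to\infty$. □

**Proof of Theorem 1(b).** Let the first shell be $D_1$ and, for $j\ge2$, let the $j$th shell be $D_{j!}\setminus D_{(j-1)!}$. Divide shell $j$ into five cells $G_{j1},\dots,G_{j5}$ of equal volume $m_j\ge(j!)^d/10$. With $E_0$ denoting expectation for the unit rate Poisson process, put

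$$Y_{jb}=\tfrac12\sin\frac{N(G_{jb})-m_j}{\sqrt{m_j}},\qquad\xi_{jb}=Y_{jb}-E_0Y_{jb}\in[-1,1].$$

On shell $j$, give $N$ the density $1+\prod_{b=1}^5\xi_{jb}$ with respect to the Poisson law. Make the shells independent, and use an independent unit rate Poisson process elsewhere. Integrating out any one cell of a shell removes the product. Thus $N$ is Poisson on any four cells, so $\lambda=1$, $Q_2=Q_3=Q_4=0$ and $\Sigma_n=1$.

Let $E_1,E_2$ be as in the definition of $\alpha(v;k)$, and put $F=E_1\cup E_2$. On the part of shell $j$ in $F$, the density is $1+\prod_bE_0(\xi_{jb}\mid N\cap F)$. Each factor is bounded by one. It is also a centered function of $N(G_{jb}\cap F)$ with Lipschitz constant at most $m_j^{-1/2}$, so its second moment is at most $2v/m_j$. By the Cauchy–Schwarz inequality, this restriction is within total variation distance $2v/m_j$ of the Poisson law.

A shell can meet both $E_1$ and $E_2$ only if $\sqrt d\,j!\ge k$. Replacing all such shells by Poisson processes makes $N\cap E_1$ and $N\cap E_2$ independent. Hence

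$$\alpha(v;k)\le3\sum_{j:\ \sqrt d\,j!\ge k}2v/m_j\le Cvk^{-d}.$$

Finally, let $W_j=\{N(D_{j!})-|D_{j!}|\}/\sqrt{m_j}$. The earlier shells contribute $o_p(1)$ to $W_j$. By the normal approximation to the Poisson distribution, with $Z$ standard normal,

$$Ee^{i\theta W_j}\to e^{-5\theta^2/2}+\{\tfrac12E(e^{i\theta Z}\sin Z)\}^5=e^{-5\theta^2/2}+\tfrac i{32}e^{-5(1+\theta^2)/2}\sinh^5\theta .$$

The limit is not real, so the limit law is not symmetric about zero. Since $|D_{j!}|^{1/2}\hat\beta_{j!}=W_j/\sqrt5+o_p(1)$ by Lemma 2, the proof is complete. □

## Appendix B: Proof of Theorems 2 and 3 with Known Coefficients

We first state the property of Gauss–Poisson processes used in the lower bounds.

**Lemma 3.** *Let $\varphi\ge0$ be bounded and symmetric, with $\sup_s\int\varphi(s,t)\lambda(t)dt\le1$. There is a simple point process law $P_\varphi$ with intensity $\lambda$, PCF $1+\varphi$, and $Q_k=0$ for $k\ge3$. If*

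$$\sigma^2=\iint_{D^2}\varphi(s,t)^2\lambda(s)\lambda(t)\,ds\,dt\le1/4,$$

*then the restrictions to $D$ of $P_\varphi$ and of the Poisson law $P_0$ are within total variation distance $1/4$.*

Proof. Take a Poisson process of single points with intensity $\lambda(s)\{1-\int\varphi(s,t)\lambda(t)dt\}$. Add both members of every pair from an independent Poisson process on $\mathbb R^{2d}$ with intensity $\varphi(s,t)\lambda(s)\lambda(t)/2$. Write $\mu(ds)=\lambda(s)ds$. For $-1<h\le0$ with bounded support, the superposition satisfies

$$E\prod_{x\in N}\{1+h(x)\}=\exp\Big\{\int h\,d\mu+\frac12\iint h(s)h(t)\varphi(s,t)\,\mu(ds)\mu(dt)\Big\}.$$

This identifies its factorial cumulants.

Let $I_k$ be the multiple Wiener–Itô integrals under $P_0$ on $D$. We use two standard facts (Last and Penrose, 2017, Chapters 12 and 18):

$$E_0\{I_j(g_1)I_k(g_2)\}=1\{j=k\}\,k!\,\langle\tilde g_1,\tilde g_2\rangle_{L_2(\mu^k)},$$

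$$e^{-\int h\,d\mu}\prod_{x\in N}\{1+h(x)\}=\sum_{k\ge0}I_k(h^{\otimes k})/k! .$$

A tilde denotes symmetrization, $h$ is supported in $D$, and the series converges in $L_2$. Define $Y=\sum_{j\ge0}I_{2j}(\varphi^{\otimes j})/(2^jj!)$. Then $E_0Y=1$ and

$$E_0Y^2\le\sum_{j\ge0}\binom{2j}{j}4^{-j}\sigma^{2j}=(1-\sigma^2)^{-1/2}.$$

The two facts also give

$$E_0\Big[Y\prod_{x\in N}\{1+h(x)\}\Big]=e^{\int h\,d\mu}\sum_{j\ge0}\frac{\langle\varphi,h\otimes h\rangle_{L_2(\mu^2)}^j}{2^jj!},$$

which is the generating functional of $P_\varphi$. Thus the finite measures $Y^+P_0$ and $P_\varphi+Y^-P_0$ on configurations in $D$ have the same Laplace functional, and they coincide. So $Y$ is the likelihood ratio on $D$. The total variation distance is at most $\frac12(E_0Y^2-1)^{1/2}<1/4$. □

We also use the two-point bound. Suppose that two laws of $N\cap D$ are within total variation distance $1/2$, and that their values of $V_n$ differ by $2b>0$. Then, under one of them, a given estimator errs by at least $b$ with probability at least $1/4$.

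**Proof of Theorem 2(a).** Let $K=K_{\beta_0,\tau}$ for any $\tau\ge0$. By Lemma 1(ii) and (7), the bias is $\int\gamma(K-\rho)\varphi$. Its absolute value is at most $\tau\int w|\varphi|\le C_0\tau$. The kernel $K(s-t)$ has $L_2(D^2)$ norm $|D|\,\|K\|_\gamma$, so the variance is at most $C(\|K\|_\gamma^2+|D|^{-1})$. Take $\tau=\tau_{\beta_0}$, or $\tau=0$ for the unthresholded estimator. □

**Proof of Theorem 2(b).** Let $\Delta^2$ be the minimum in (10), and put $\epsilon=1/(4C_0)$. We construct two pairs of laws, whose values of $V_n$ are separated by multiples of $\Delta$ and $|D|^{-1/2}$ respectively.

*First pair.* The function minimized in (10) is strictly convex. By dominated convergence, its derivative is $2\tau-2|D|^{-1}\int w|K_{\beta_0,\tau}|$. The function $\gamma\rho$ is continuous, being a multiple of the autocorrelation of $f1_D$, and it is positive at zero by (13). So the derivative is negative at $\tau=0$. The minimizer $\tau$ is therefore positive and, with $K=K_{\beta_0,\tau}$, satisfies

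$$\tau=\frac1{|D|}\int w|K|.\tag{14}$$

Where $K\ne0$, it has the sign of $\rho$, and $|\rho|=|K|+\tau w/\gamma$. Hence (14) yields

$$\frac1{|D|}\int\gamma\rho K=\|K\|_\gamma^2+\tau^2=\Delta^2.\tag{15}$$

Let $K^+$ and $K^-$ be the positive and negative parts of $K$, and put $\varphi_\pm=\epsilon K^\pm/(|D|\Delta)$. These functions are bounded, even and nonnegative. They satisfy

$$\int w\varphi_\pm\le\frac{\epsilon\tau}\Delta\le\epsilon,\qquad\iint_{D^2}\varphi_\pm(s-t)^2ds\,dt\le\frac{\epsilon^2\|K\|_\gamma^2}{\Delta^2}\le\epsilon^2 .$$

By Lemma 3, both laws $P_{\varphi_\pm}$ exist and belong to $\mathcal P(w)$. On $D$, each is within distance $1/4$ of $P_0$, so they are within $1/2$ of each other. By (7) and (15), their values of $V_n$ differ by exactly $\epsilon\Delta$.

*Second pair.* Choose a ball about zero on which $w\le2$ and $\gamma\rho\ge\rho(0)/2$, and let $\psi$ be the uniform density on it. Put $\varphi_0=\epsilon\psi$ and $\varphi_1=(1+\zeta)\epsilon\psi$, with $0<\zeta\le1$. Both laws belong to $\mathcal P(w)$, and by (13) their values of $V_n$ differ by at least $c\zeta$.

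The observation is a function of the single points in $D$ and of the pairs with at least one member in $D$. These form a Poisson process with total mean at most $C|D|$. The ratio of its intensities under the two laws is within $\zeta$ of one. Since $x\log x-x+1\le(x-1)^2$, the Kullback–Leibler divergence is at most $C\zeta^2|D|$. Take $\zeta$ to be a small multiple of $|D|^{-1/2}$. Pinsker's inequality then bounds the total variation distance by $1/2$.

Since $\max(\Delta,|D|^{-1/2})\ge r_n/\sqrt2$, the two-point bound completes the proof. □

**Proof of Theorem 3, parts (a) and (b).** For the kernel (11), Lemma 1(ii) bounds the bias by

$$C\sup_s\int_{\|s-t\|>R}|\varphi(s,t)|dt\le CR^{-q},$$

and the variance by $CR^d/|D|=CR^{-2q}$. This proves (a).

By (2), $D$ is covered by at most $C|D|/R^d$ disjoint cubes of diameter $R$. Apply the Cauchy–Schwarz inequality to the volumes of their intersections with a set $G\subset D$. This gives

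$$|\{(s,t)\in G^2:\|s-t\|\le R\}|\ge cR^d|G|^2/|D|.\tag{16}$$

By (13) and the boundedness of $f$, we can choose $G$ with $|G|\ge c|D|$ on which $f$ has constant sign and $|f|\ge c$. Put

$$\varphi(s,t)=\epsilon R^{-d-q}\,1\{s,t\in G,\ \|s-t\|\le R\}.$$

Then $\sup_s\int w_q(s-t)\varphi(s,t)dt\le C\epsilon$ and $\|\varphi\|_2^2\le C\epsilon^2|D|R^{-d-2q}=C\epsilon^2$. For a small constant $\epsilon$, Lemma 3 shows that $P_\varphi\in\mathcal Q(q)$ and that it is within $1/4$ of $P_0$ on $D$. By (5) and (16), the two values of $V_n$ differ by at least $cR^{-q}$. This proves (b). □

## Appendix C: Justification for Using Estimated Coefficients

We prove part (c) of Theorems 2 and 3. Let $r$ denote the rate in the statement being proved, so that $r\ge|D|^{-1/2}$. Fix $\beta\in\mathcal B$, and put $\delta=\|\beta-\beta_0\|$ and $L_\beta=1+|D|^{1/2}\delta$. We claim that

$$\frac{\|K_\beta\|_2}{|D|}+\frac1{|D|}\Big|\iint_{D^2}\{K_\beta(s,t)-f(s)f(t)\}\varphi(s,t)\,ds\,dt\Big|\le C(r+\delta)\le CL_\beta r.\tag{17}$$

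For the kernel (11) and for the unthresholded kernel, this follows from Appendix B and $\sup|f_\beta-f|\le C\delta$.

For the thresholded kernel, let $\Delta(h)^2$ be the minimum in (10) with $\rho$ replaced by $h$. Soft thresholding is a contraction, so

$$|\Delta(h_1)-\Delta(h_2)|\le\|h_1-h_2\|_\gamma.\tag{18}$$

Since $\sup|\rho_\beta-\rho|\le C\delta$, both $\tau_\beta$ and $\|K_\beta\|_2/|D|$ are at most $\Delta(\rho_\beta)\le r+C\delta$. The second term of (17) is at most $C_0\tau_\beta+\int|\rho_\beta-\rho||\varphi|$. This proves (17).

Next put $e(s)=\lambda(s)/\lambda(s;\beta)-1$. Then $\|e\|_\infty\le C\delta$, $\|e\|_2\le CL_\beta$, and $M_\beta(ds)=\{1+e(s)\}M(ds)+e(s)ds$. The double integral in (9) therefore equals

$$T(K^e)+2\int h\,dM+\iint K_\beta(s,t)e(s)e(t)\,ds\,dt,$$

where

$$K^e(s,t)=K_\beta(s,t)\{1+e(s)\}\{1+e(t)\},\qquad h(s)=\{1+e(s)\}\int_DK_\beta(s,t)e(t)dt .$$

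The kernel $K^e$ is bounded, with $\|K^e\|_2\le C\|K_\beta\|_2$ and $|\iint(K^e-K_\beta)\varphi|\le C\delta|D|$. By the Cauchy–Schwarz inequality, $\|h\|_2\le CL_\beta\|K_\beta\|_2$ and $\|h\|_\infty\le CL_\beta|D|^{1/2}$, and the last double integral is at most $CL_\beta^2\|K_\beta\|_2$ in absolute value. Also $\|A_n(\beta)^{-1}-A_n^{-1}\|\le C\delta$. Lemma 1 and (17) now give

$$E|\hat V_n(\beta)-V_n|^j\le C(L_\beta^3r)^j\tag{19}$$

for $j=2$, and also for $j=4$ if (4) holds up to order eight.

At most $CL^p$ grid points have $L_\beta\le L$. By (19) and a union bound,

$$P\{|\hat V_n(\tilde\beta_n)-V_n|>xr\}\le P(L_{\tilde\beta_n}>L)+CL^{p+6}x^{-2}.$$

For large $n$, some grid point in $\mathcal B$ is within $C|D|^{-1/2}$ of $\beta_0$, so $L_{\tilde\beta_n}\le CL_{\hat\beta_n}$. This is $O_p(1)$ by Lemma 2. Choosing first $L$ and then $x$ proves the assertion in probability.

For the MSE, sum over the grid and use the Cauchy–Schwarz inequality twice, with $j=4$ in (19):

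$$E\{\hat V_n(\tilde\beta_n)-V_n\}^2\le Cr^2\sum_\beta L_\beta^6P(\tilde\beta_n=\beta)^{1/2}\le Cr^2\Big(\sum_\beta L_\beta^{-p-1}\Big)^{1/2}\big(EL_{\tilde\beta_n}^{p+13}\big)^{1/2}.$$

The last sum is bounded. By the proof of Lemma 1, the coordinates of $|D|^{-1/2}\int\lambda^{(1)}dM$ have bounded cumulants, and hence bounded moments, up to order $p+14$. One of $p+13$ and $p+14$ is even, so the log-linear bound in Lemma 2 shows that the last expectation is bounded. □

## Appendix D: Proof of Corollary 1 and Theorem 4

**Proof of Corollary 1.** For (a), take $\tau=R^{-q}\sup|\rho|$, with $R$ as in (11). Then $K_{\beta_0,\tau}$ vanishes for $\|u\|>R$, so $r_n^2\le C(R^{-2q}+R^d/|D|)\le CR^{-2q}$.

For (b), put $H=\gamma\rho$ and $J=|D|^{-1}\int H^2$. The Fourier transform of $H$ is $\hat H=|\widehat{f1_D}|^2/|D|$. It is nonnegative, with supremum $|D|\eta_n^2$ and integral $(2\pi)^d\rho(0)$. Plancherel's identity gives $J\le C\eta_n^2$.

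By (2), $H$ vanishes outside a set of volume at most $C|D|$. Since $\rho$ is bounded,

$$\eta_n^2+\|\rho\|_\gamma^2\le C|D|^{-1}\int|H|\le CJ^{1/2}.$$

With $w\equiv1$ we have $|H|\le\tau+\gamma|K_{\beta_0,\tau}|$ for every $\tau$, so $J\le Cr_n^2$. Altogether,

$$c\eta_n^4\le r_n^2\le|D|^{-1}+\|\rho\|_\gamma^2\le|D|^{-1}+C\eta_n .$$

Theorem 2 completes the proof. □

**Proof of Theorem 4(a) and (b).** By (12), $|D|^{-1}\int_Dxx'$ converges in probability to a positive definite matrix. Since $x$ and $\mathcal B$ are bounded, (3) holds with probability tending to one. On that event $b=A_n^{-1}a$ is bounded.

Let $\xi(s)=\lambda^{(1)}(s)-E\lambda^{(1)}(s)$, let $\bar\xi$ be its average over $D$, and put $\Gamma(u)=E\{\xi(0)\xi(u)'\}$. The first column of $A_n$ is the average of $\lambda^{(1)}$ over $D$. So $f$ has average $a_1$, and

$$f(s)=a_1+b'\{\xi(s)-\bar\xi\}.$$

Let $m_1(u)$ and $m_2(u)$ be the averages of $\xi(s)$ and $\xi(s)\xi(s+u)'$ over $D\cap(D-u)$. Where $\gamma(u)>0$,

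$$|\rho(u)-a_1^2|\le C\{\|\bar\xi\|+\|m_1(u)\|+\|m_1(-u)\|+\|m_2(u)\|\}.\tag{20}$$

Because $\|\Gamma(u)\|\le C\alpha_z(\|u\|)$, the first three terms have second moments at most $C/\{|D|\gamma(u)\}$.

For the fourth term, the sites $0,u,y,y+u$ can be split into two groups at distance at least $\|y\|/3$. Each moment of coordinates of $\xi$ at these sites factorizes across the groups, up to an error $C\alpha_z(\|y\|/3)$. The same bound therefore holds for their fourth cumulant. Consequently, the covariance between corresponding entries of $\xi(0)\xi(u)'$ and $\xi(y)\xi(y+u)'$ is at most

$$C\{\alpha_z(\|y\|/3)+\|\Gamma(y)\|^2+\|\Gamma(y+u)\|\,\|\Gamma(y-u)\|\}$$

in absolute value. Its integral over $y$ is bounded uniformly in $u$. Hence $E\|m_2(u)\|^2\le C\|\Gamma(u)\|^2+C/\{|D|\gamma(u)\}$.

Square (20), multiply by $\gamma/|D|$, and integrate over $\{\gamma>0\}$, which has volume at most $C|D|$. Markov's inequality gives

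$$\|\rho-a_1^2\|_\gamma^2=O_p(|D|^{-1}).$$

With Theorem 2, this proves (b).

The functional $\Delta$ is positively homogeneous, so (18) gives $\Delta(\rho)=a_1^2\Delta(1)+O_p(|D|^{-1/2})$. For (a), it remains to show that $\Delta(1)$ has order $R^{-q}$. The upper bound follows as in Corollary 1(a). For the lower bound, let $K$ be the constant function one after thresholding at any $\tau$. Integrate $\gamma\le\tau w_q+\gamma K$ over $\|u\|\le R$. By (16) with $G=D$ and the Cauchy–Schwarz inequality,

$$cR^d\le C\tau R^{d+q}+C\|K\|_\gamma|D|^{1/2}R^{d/2}=CR^{d+q}(\tau+\|K\|_\gamma).$$

Thus $\Delta(1)\ge cR^{-q}$. □

**Proof of Theorem 4(c).** Write $k=k_n$ and $l=l_n$, and let the blocks $D^i$ have centers $c_i$. The thinned process $\Psi$ has constant intensity $\lambda_*=\inf_D\lambda$ and PCF $1+\varphi$. Put

$$X_{ij}=\sum_{x\in\Psi\cap D^j}f(x-c_j+c_i),\qquad\bar X_i=k^{-1}\sum_jX_{ij}.$$

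The TBB estimates $\operatorname{Var}(\sum_iX_{ii})$, and its error for $V_n$ is its error for this variance divided by $\lambda_*^2|D|$. Given $\Psi$, the bootstrap sample variance has expectation $\sum_ik^{-1}\sum_j(X_{ij}-\bar X_i)^2$. For fixed $i$, the $X_{ij}$ have a common mean and variance. The unconditional expectation is therefore $\sum_i(\operatorname{Var}X_{ii}-\operatorname{Var}\bar X_i)$, and averaging over thinnings does not change it. So the negative of the bias for $V_n$ equals

$$\frac1{|D|}\sum_{i\ne j}\int_{D^i}\int_{D^j}f(s)f(t)\varphi(s-t)\,ds\,dt+\frac1{\lambda_*^2|D|}\sum_i\operatorname{Var}\bar X_i.\tag{21}$$

Under the Poisson law, (21) equals $\rho(0)/(\lambda_*k)\ge c/k$.

Now use the law of Lemma 3 with $\varphi(u)=\epsilon1\{\|u\|\le\delta\}$, where $\delta\le1$. It belongs to $\mathcal P(w_q)$ for a small constant $\epsilon$. Let $\mathcal E$ be the set of pairs $(s,t)$ in different blocks with $\|s-t\|\le\delta$. For fixed $\delta$, counting the interior block boundaries gives $|\mathcal E|\ge c|D|/l\ge cn$.

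By (12), the entries of the average of $\xi(s)\xi(t)'$ over $\mathcal E$ have variance at most $C/|\mathcal E|\to0$. Also $\bar\xi=o_p(1)$ and $\rho(0)=b'\Gamma(0)b+o_p(1)$. Hence the average of $f(s)f(t)$ over $\mathcal E$ is at least

$$\rho(0)-C\sup_{\|u\|\le\delta}\|\Gamma(u)-\Gamma(0)\|-o_p(1).$$

The function $\Gamma$ is continuous. By (13), we can fix $\delta$ so that this average exceeds a positive constant with probability tending to one. The second term of (21) is nonnegative, so (21) is then at least $c/l$.

Since $kl^2=|D|$, we have $\max(1/k,1/l)\ge|D|^{-1/3}$. Under one of the two laws, the squared bias is therefore at least $c|D|^{-2/3}$. □
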